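\documentclass{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{fact}{Fact}
\title{On the Number of Decoding Nodes Needed for Multicast under the BSC Edge Error Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Prasad and Sundar Rajan asked how end-to-end network-error correction compares with coding over smaller subnetworks when each edge of a large network is a binary symmetric channel with cross-over probability $p$. We study the worst case over acyclic multicast networks with at most $E$ edges, in-degree at most two and a two-dimensional binary linear network code, at any fixed rate $1<R<2$. Selected nodes decode and re-encode, and the others apply fixed linear maps to single bits. No intermediate decoder is needed while $pE$ is below a constant depending on $R$. We show that there are networks in which a constant fraction of all nodes must decode as soon as $pE$ exceeds a second such constant. At rates below one and small $p$, in contrast, $O(pE)$ decoders always suffice. When the selected nodes may process their blocks arbitrarily, we prove lower bounds of order $E/\log E$ for $pE$ above a constant, $E/\log\log E$ for $p\geq E^{-\gamma_0}$ with an absolute constant $\gamma_0>0$, and $E$ for $p\geq 2^{-(\log E)^{1-\epsilon}}$ with fixed $0<\epsilon<1$. At $p=E^{-\gamma_0}$ the second bound is tight among networks of logarithmic depth. At rates close enough to two, the third also holds when the other nodes apply nonlinear, time-varying maps to single bits.
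\end{abstract}

\section{Introduction}
\label{sec1}
Linear network coding achieves the multicast capacity of a noiseless network \cite{ACLY,KoM}. When the edges are independent noisy channels, capacity is achieved by combining it with channel decoding at every node \cite{SYC}. A cheaper alternative keeps the intermediate nodes simple and corrects errors only at the sinks. This has been studied for random errors in \cite{XiA,JOK} and for worst-case errors in \cite{WaJ}.

Prasad and Sundar Rajan \cite{PrR} analyzed convolutional codes used in this end-to-end manner, with every edge a binary symmetric channel (BSC) of cross-over probability $p$. For a network with $E$ edges, they gave a bound on $p$, of order $1/E^2$, below which their analysis reduces to single edge errors. They noted that the sinks of a large network may see heavy noise even when $p$ is tiny, and proposed a comparison with coding over smaller subnetworks. Such a scheme pays for a decoder at each node where one subnetwork hands over to the next. We ask how many decoders may be needed.

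A cascade of $E$ channels suggests the answer $pE$, since noise accumulates over about $1/p$ edges before it has to be removed. Cascades whose relays have limited block length were analyzed by Niesen, Fragouli and Tuninetti \cite{NFT}. The choice between decoding and forwarding at the nodes of a wireless network was optimized for rate in \cite{GDHE}. Examples where adversarial errors make intermediate decoding necessary appear in \cite{KHEA,BKR}. The closest counting problem is that of Langberg, Sprintson and Bruck \cite{LSB}, who bound the number of nodes that must \emph{encode} in a noiseless network. For the number that must \emph{decode} under BSC noise, we know of no earlier lower bound beyond the order $pE$ given by a cascade.

We show that the worst case is much larger. There are networks that suffer a bounded expected number of edge errors per use and still need a decoder at a constant fraction of their nodes. In them, as soon as end-to-end coding fails, no division into subnetworks saves more than a constant factor over decoding everywhere. Our results are summarized in Table \ref{tab1} and arranged as follows.

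\begin{itemize}
\item We define \emph{active} nodes, which process blocks arbitrarily, and \emph{regenerating} nodes, which are active nodes that decode and re-encode. The other nodes apply fixed linear maps. (Section \ref{sec2})

\item We collect upper bounds. In particular, $O(pE)$ regenerating nodes suffice for small $p$ if the rate is below one or there is only one sink. (Section \ref{sec3})

\item We turn any acyclic graph into a network of butterflies in which every rate above one forces noise to propagate along the graph. (Section \ref{sec4})

\item For $1<R<2$, we prove that the worst-case number of regenerating nodes rises from $0$ to $\Omega(E)$ while $pE$ changes by a constant factor. The main step makes Schnitger's grates \cite{Sch}, which preserve the existence of many paths under deletions, preserve many \emph{odd path counts}. (Section \ref{sec5})

\item Arbitrary active nodes might use what they learn about the noise to cancel it elsewhere. We prevent this with graphs that have unique paths, and obtain the last column of Table \ref{tab1}. For rates near two, we extend its last entry to nonlinear, time-varying operations at the other nodes. (Section \ref{sec6})
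\end{itemize}
Section \ref{sec7} lists open problems. The known graph-theoretic results that we use are stated in Appendix \ref{app1}.

\begin{table}[htbp]
\centering
\caption{Worst-case number of nodes needed at a fixed rate $1<R<2$. At most $E$ are needed whenever $R<2(1-h(p))$.}
\begin{tabular}{|l|c|c|}
\hline
\textbf{Range of $p$} & \textbf{Regenerating} & \textbf{Arbitrary active}\\
\hline
$p\leq \eta_R/E$ & $0$ & $0$\\
$p\geq C_R/E$ & $\Omega(E)$ & $\Omega(E/\log E)$\\
$p\geq E^{-\gamma_0}$ & $\Omega(E)$ & $\Omega(E/\log\log E)$\\
$p\geq 2^{-(\log E)^{1-\epsilon}}$ & $\Omega(E)$ & $\Omega_\epsilon(E)$\\
\hline
\end{tabular}
\label{tab1}
\end{table}

\section{Network-error correction with intermediate decoding}
\label{sec2}
\subsection{Network model}
A network is a finite acyclic directed multigraph with a source, which has no incoming edges, and a set of sinks, which have no outgoing edges. The remaining nodes are \emph{internal}. In each network use, every edge carries one bit and flips it with probability $p$, where $0<p<1/2$. Flips are independent across edges and uses.

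Let $\mathcal N(E)$ be the class of networks with at most $E$ edges and all in-degrees at most two that have a two-dimensional binary linear network code \cite{KoM} with an invertible transfer matrix at every sink. Each sink then has mincut two. Out-degrees are unrestricted. The \emph{depth} of a network is the largest number of edges on a directed path.

We write $\log$ for the binary logarithm, $h$ for the binary entropy function, and $h^{-1}$ for its inverse with values in $[0,1/2]$.

\subsection{Active and regenerating nodes}
Fix a set $J$ of internal nodes, called \emph{active}. The other internal nodes are \emph{passive}. A scheme of length $L$ conveys a message $W$, uniform on a set of size at least $2^{RL}$ and independent of the noise, as follows.
\begin{itemize}
\item On each outgoing edge, the source sends a block of $L$ bits that is an arbitrary function of $W$.
\item On each outgoing edge, an active node sends an arbitrary function of the complete blocks it has received.
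\item On each outgoing edge and in each use, a passive node sends an $\mathbb F_2$-linear combination of the bits it received in that use. The designer chooses the coefficients, which are the same in all $L$ uses.
\end{itemize}

\begin{definition}
The rate $R$ is \emph{achievable with $J$} if there is a sequence of such schemes, with $L\to\infty$, in which every sink recovers $W$ with probability tending to one. It is achievable with $J$ \emph{regenerating} if, in addition, each block sent by a node of $J$ is at expected Hamming distance $o(L)$ from some function of $W$ alone.
\end{definition}

End-to-end codes, including those of \cite{PrR}, have $J=\emptyset$. We model coding over subnetworks by a regenerating set $J$. Such a node may decode the whole message, a part of it, or a linear combination of its parts. We require only that what it sends on is essentially free of noise.

\section{Upper bounds on the number of decoding nodes}
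\label{sec3}
The upper bounds use the familiar fact that a sum of codewords of one linear code can itself be decoded (see, e.g., \cite{NaG}). Fix an $n$-dimensional binary linear network code with invertible transfer matrices, and a set $J$. Say that an edge $f$ \emph{feeds} an edge $f'$ if $f$ enters the tail of $f'$, that node is not in $J$, and the local coding coefficient from $f$ to $f'$ is one. The \emph{cone} of an edge consists of itself and all edges that feed it, directly or through other edges.

\begin{lemma}
\label{lem:cone}
If $\eta<1/2$ and every cone has at most $\eta/p$ edges, then every $R<n(1-h(\eta))$ is achievable with $J$ regenerating.
\end{lemma}
\begin{IEEEproof}
Take binary linear codes of rate at least $R/n$ whose error probability under syndrome decoding tends to zero on the BSC$(\eta)$, and hence on every better BSC. Encode each of the $n$ source streams with this code. Without noise, every edge would carry a codeword. Let each node of $J$ and each sink decode every incoming block before applying its linear map.

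Suppose that the nodes of $J$ are handed the correct codewords. Every received block is then the correct codeword plus the sum of the noise blocks on a fixed subset of its cone. This is a BSC of cross-over probability at most $\eta$, so all decoders succeed with probability tending to one. Whenever they do, induction in topological order shows that the actual system behaves identically.
\end{IEEEproof}

For $R<2$, fix $\eta_R\in(0,1/2)$ with $R<2(1-h(\eta_R))$.

\begin{proposition}
\label{prop:upper}
In any network of $\mathcal N(E)$, a fixed rate $R<2$ is achievable with the following numbers of regenerating nodes.
\begin{enumerate}
\item None, if $p\leq\eta_R/E$.
\item At most $E$, if $R<2(1-h(p))$.
\item $O_R(pE)$, if $p$ is below a constant depending on $R$, and either $R<1$ or there is only one sink.
\item $O_{A,\gamma}(E/\log\log E)$, if the depth is at most $A\log E$ and $p\leq E^{-\gamma}$, where $A,\gamma>0$ are fixed and $E$ is large.
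\end{enumerate}
\end{proposition}
\begin{IEEEproof}
For 1), every cone has at most $E$ edges. For 2), let $J$ contain every internal node with an incoming edge, so that each cone is a single edge.

For 3), forward one stream along a tree that reaches all sinks ($n=1$), or two streams along edge-disjoint paths to the only sink ($n=2$). Choose $\eta\in(0,1/2)$ with $R<n(1-h(\eta))$, assume $p\leq\eta$, and put $\ell=\lfloor\eta/p\rfloor$. In the tree, or on each path, group the internal nodes by their distance from the source modulo $\ell$, and put the smallest group into $J$. Then cones have at most $\ell$ edges and $|J|\leq E/\ell\leq 2pE/\eta$.

For 4), let $k$ be least with $2^k>A\log E$, and fix a positive integer $r$ with $2^r\geq 4A/\gamma$. Remove at most $rE/k$ edges as in Valiant's lemma (Fact \ref{fact:val}), and put their internal heads into $J$. A chain of edges, each feeding the next, then has at most $2^{k-r}\leq(\gamma/2)\log E$ members. Since in-degrees are at most two, cones have at most $E^{\gamma/2}\leq\eta_R/p$ edges.
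\end{IEEEproof}

\section{Networks built from butterflies}
\label{sec4}
We speak of \emph{nodes} and \emph{edges} in a network, and of \emph{vertices} and \emph{arcs} in the auxiliary graphs from which networks are built. These graphs are directed and acyclic, and may have parallel arcs. A vertex counts as one of its own ancestors.

\subsection{The construction}
A \emph{relay} will be an internal node with exactly one incoming edge. To attach a \emph{butterfly} to two relays $a,a'$, we add a coding node $g$, a new relay $a^+$ called the output, two sinks $T,T'$, and the seven edges
\[
\begin{gathered}
a\to g,\quad a'\to g,\quad g\to a^+,\\
a\to T,\quad a^+\to T,\quad a'\to T',\quad a^+\to T'.
\end{gathered}
\]

Given a graph $G$, we build a network $\mathcal B(G)$ with one source and one \emph{cell} for each vertex, in topological order. The cell of $x$ will have a distinguished relay $o(x)$. Let the arcs entering $x$ come from $y_1,\dots,y_r$, in a fixed order.
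\begin{itemize}
\item Add two relays $a_0$ and $b$, each with an edge from the source.
\item For $i=1,\dots,r$, attach a butterfly to $a_{i-1}$ and $o(y_i)$. Call its coding node $g_i$ and its output $a_i$.
\item Attach a last butterfly to $a_r$ and $b$, with coding node $g_{r+1}$ and output $o(x)=a_{r+1}$.
\end{itemize}
The cell consists of the nodes added in these steps. It accounts for $9+7r$ edges.

To obtain a network code for source bits $u_1,u_2$, let the relays forward and the coding nodes add. Send $u_2$ to $a_0$ and $u_2+(r+1)u_1$ to $b$. Inductively each $o(y_i)$ carries $u_1$. Hence $a_i$ carries $u_2+iu_1$ for $i\leq r$, and $o(x)$ carries $u_1$. The two inputs of every butterfly are linearly independent, so both of its sinks recover $u_1$ and $u_2$. Consequently, if $G$ has at most $N$ vertices and in-degree at most $Q$, then
\begin{equation}
\label{eq:size}
\mathcal B(G)\in\mathcal N\big((9+7Q)N\big).
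\end{equation}
If paths in $G$ have at most $m$ vertices, then $\mathcal B(G)$ has depth at most $2(Q+1)m+2$.

\begin{example}
If $G$ is a single vertex, $\mathcal B(G)$ is the nine-edge butterfly network of \cite{ACLY}, on which the simulations of \cite{PrR} were run.
\end{example}

\subsection{Noise at the relays}
Let $Y_a$ be the block received by a relay $a$. For a vertex $x$, abbreviate $Y_{o(x)}$ to $Y_x$, and let $\xi_x$ be the noise block on the edge entering $o(x)$. Let $\bar J$ be the set of vertices whose cells meet $J$, so that $|\bar J|\leq|J|$. We first show that a rate above one leaves the passive nodes no choice about propagating noise.

\begin{lemma}
\label{lem:force}
Consider schemes achieving a rate $R>1$ in $\mathcal B(G)$. Every relay $a$ satisfies
\begin{equation}
\label{eq:relay}
H(Y_a\mid W)\leq(2-R)L+o(L),
\end{equation}
and this holds whatever operations the nodes perform. Moreover, for large $L$, every passive coding node sends the sum of its two inputs, and every passive relay forwards its input on each edge leading to a coding node.
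\end{lemma}
\begin{IEEEproof}
By Fano's inequality, the two blocks received by any sink have mutual information at least $RL-o(L)$ with $W$. The relay $a$ has an edge to a sink. The block received on that edge is a degraded version of $Y_a$, and the sink's other block has $L$ bits. Hence
\[
RL-o(L)\leq I(W;Y_a)+L\leq 2L-H(Y_a\mid W),
\]
which is (\ref{eq:relay}).

Now consider a butterfly attached to $a,a'$. Suppose that $g$ is passive and ignores its input from $a$, or that $a$ is passive and sends zero to $g$. Both blocks received by $T'$ are then functions of $Y_{a'}$ and of the noise on the edges entering $g$, $a^+$ and $T'$. These three nodes are downstream of $a'$, so that noise is independent of $(W,Y_{a'})$. Thus $RL-o(L)\leq I(W;Y_{a'})\leq L$, which is false for large $L$. The same argument applies with $a$ and $a'$ exchanged.
\end{IEEEproof}

The sum of $k$ independent noise blocks has entropy
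\begin{equation}
\label{eq:sum}
L\,h\!\left(\frac{1-(1-2p)^k}{2}\right)\geq L\,h\!\left(\frac{1-e^{-2pk}}{2}\right).
\end{equation}
For $1<R<2$, this can be at most $(2-R)L+o(L)$ only if
\begin{equation}
\label{eq:kappa}
pk\leq\kappa_R:=\frac12\ln\frac{1}{1-2h^{-1}(2-R)}.
\end{equation}

Noise that reaches a relay along an even number of paths cancels. The next definition keeps track of this.

\begin{definition}
Let $G$ have in-degree at most $Q$. A \emph{pattern} is a map $\tau$ from the vertices to $\{0,1,\dots,Q\}\cup\{\infty\}$. Its \emph{support} is $\{x:\tau(x)\neq0\}$. It defines sets of vertices $S_x$ recursively. We put $S_x=\emptyset$ if $\tau(x)=\infty$, and otherwise
\begin{equation}
\label{eq:rec}
S_x=\{x\}\oplus\bigoplus_{\tau(x)<i\leq r}S_{y_i}.
\end{equation}
Here $y_1,\dots,y_r$ are the tails of the arcs entering $x$, and $\oplus$ is symmetric difference.
\end{definition}

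\begin{lemma}
\label{lem:reg}
If $R\in(1,2)$ is achievable in $\mathcal B(G)$ with $J$ regenerating, then there is a pattern with support in $\bar J$ such that $|S_x|\leq\kappa_R/p$ for all $x$.
\end{lemma}
\begin{IEEEproof}
Put $\tau(x)=\infty$ if $o(x)\in J$. Otherwise let $\tau(x)$ be the largest $i\in\{1,\dots,r\}$ for which the path $g_i,a_i,\dots,g_{r+1},a_{r+1}$ in the cell of $x$ meets $J$, or zero if there is no such $i$.

Let $\tilde Y_x$ be the block that $o(x)$ would receive, under the same noise, if the nodes of $J$ sent exactly the functions of $W$ that they approximate. Passive nodes are linear, so $Y_x+\tilde Y_x$ is a sum of a bounded number of blocks of expected weight $o(L)$. It therefore has entropy $o(L)$, and $\tilde Y_x$ also satisfies (\ref{eq:relay}).

The block $\tilde Y_x$ is a function of $W$ plus a sum of noise blocks. Suppose $o(x)\notin J$. By Lemma \ref{lem:force} and induction on (\ref{eq:rec}), the block $\xi_z$ occurs in that sum exactly when $z\in S_x$. So $H(\tilde Y_x\mid W)$ is at least (\ref{eq:sum}) with $k=|S_x|$, and (\ref{eq:kappa}) follows. If $o(x)\in J$, then $S_x$ is empty.
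\end{IEEEproof}

A graph is a \emph{multitree} if it has at most one directed path from any vertex to any other. In a multitree no assumption on the active nodes is needed.

\begin{lemma}
\label{lem:multi}
If $G$ is a multitree and $R\in(1,2)$ is achievable in $\mathcal B(G)$ with $J$, then every vertex of $G-\bar J$ has at most $\kappa_R/p$ ancestors in $G-\bar J$.
\end{lemma}
\begin{IEEEproof}
Let $U$ be the set of ancestors of $x$ in $G-\bar J$. Condition on $W$ and on all noise blocks other than $\xi_z$, $z\in U$. Let $y'\notin U$ be a parent of a vertex of $U$. No $z\in U$ is an ancestor of $y'$ in $G$, because $z$ would then have one path to $x$ through $y'$ and another inside $U$. Everything sent by $o(y')$ is therefore constant under the conditioning.

By Lemma \ref{lem:force}, for each $y\in U$ the block $Y_y$ is a constant, plus $\xi_y$, plus the blocks $Y_{y'}$ of the parents $y'\in U$ of $y$. Paths are unique, so $Y_x$ is a constant plus $\sum_{z\in U}\xi_z$. Since conditioning does not increase entropy, $H(Y_x\mid W)$ is at least (\ref{eq:sum}) with $k=|U|$. Now apply (\ref{eq:relay}) and (\ref{eq:kappa}).
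\end{IEEEproof}

In other words, $\bar J$ must be a segregator in the sense of \cite{PPST}.

\subsection{Random lifts}
Let $B$ be a graph with $m$ vertices, no parallel arcs and in-degree at most $\Delta$, where $\Delta\geq2$. Its \emph{random $M$-lift} has a set $V_v$ of $M$ vertices, called a fibre, for each vertex $v$ of $B$. For each arc $u\to v$ of $B$, every $x\in V_v$ makes $64$ \emph{draws}. A draw is blank with probability $1/2$. Otherwise it selects a uniform $y\in V_u$ and creates an arc $y\to x$. All draws are independent, and the arcs entering $x$ are ordered as they are drawn. The lift has in-degree at most $Q=64\Delta$. We will use two estimates.

\emph{(E1)} Let $u\to v$ be an arc and fix $S\subseteq V_u$ with $|S|\geq M/2$. A given $x\in V_v$ has fewer than three draws in $S$ with probability at most
\[
\sum_{i=0}^{2}\binom{64}{i}\left(\tfrac14\right)^i\left(\tfrac34\right)^{64-i}<2^{-17}.
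\]

\emph{(E2)} If the vertices of a fibre fail independently, each with probability at most $2^{-16}$, then at least $M/4$ of them fail with probability at most $2^M2^{-4M}=2^{-3M}$.

\section{A lower bound for regenerating nodes}
\label{sec5}
By Lemma \ref{lem:reg}, we need a graph in which some $S_x$ has linear size for every pattern of small support. A grate supplies enough paths but says nothing about their parity. We show that in a random lift of a grate, the noise of many vertices spreads over a constant fraction of a fibre, after which it is unlikely to be cancelled.

\begin{lemma}
\label{lem:parity}
There are constants $Q$ and $c_1>0$ such that, for every large $N$, some graph with at most $N$ vertices and in-degree at most $Q$ has the following property. Every pattern whose support has at most $c_1N$ vertices gives $\max_x|S_x|\geq c_1N$.
\end{lemma}
\begin{IEEEproof}
Let $B$ be the graph on $m$ vertices given by Fact \ref{fact:grate}, with constants $\Delta$ and $\gamma$. Let $G$ be its random $M$-lift, where
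\[
M=\lceil(\log m)^2\rceil,\qquad Q=64\Delta,\qquad\sigma=2^{-17}Q^{-2}.
\]
Choose a constant $0<\mu\leq\gamma/8$ so small that
\begin{equation}
\label{eq:mu}
2^{h(\mu)}(Q+1)^{\mu}\leq e^{\sigma\gamma/8}.
\end{equation}

Before making any draws, fix a pattern whose support has at most $\mu mM$ vertices. Call a vertex $v$ of $B$ \emph{crowded} if more than $M/4$ vertices of $V_v$ lie in the support. At most $4\mu m\leq\gamma m/2$ vertices are crowded.

Say that a vertex $z$ of $G$ is \emph{dense at $v$} if $z\in S_x$ for at least $\sigma M$ vertices $x\in V_v$. For a set $X$ of vertices of $G$, let $w_v(X)$ be the largest integer $w$ such that $|S_x\cap X|\geq w$ for at least $M/2$ vertices $x\in V_v$. Call an uncrowded vertex $v$ \emph{sound} if both of the following hold.
\begin{itemize}
\item[(a)] Every $z$ that is dense at some parent of $v$ is dense at $v$.
\item[(b)] If $X$ is a subset of one fibre and no element of $X$ is dense at any parent of $v$, then $w_v(X)\geq2w_u(X)$ for every parent $u$ of $v$.
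\end{itemize}

\emph{Step 1: an uncrowded vertex is very likely to be sound.}
Expose the draws fibre by fibre in topological order, and condition on those made before $V_v$. This determines $S_y$ for all $y$ in the parent fibres. At least $3M/4$ vertices $x\in V_v$ are outside the support. For each of them, $S_x$ is the symmetric difference of $\{x\}$ and the sets $S_y$ of all the vertices it draws. These sets $S_x$ are conditionally independent.

For (a), let $z$ be dense at a parent $u$, and let $x$ be outside the support. Let $q_j$ be the probability that the $j$th draw of $x$ selects a vertex $y$ with $z\in S_y$. The blank draws ensure that every $q_j\leq1/2$, and $q_j\geq\sigma/2$ for the $64$ draws from $V_u$. Thus
\[
\begin{split}
\Pr[z\in S_x]&=\frac12\Big(1-\prod_j(1-2q_j)\Big)\\
&\geq\frac12\big(1-(1-\sigma)^{64}\big)\geq16\sigma.
\end{split}
\]
The expected number of such $x$ with $z\in S_x$ is at least $12\sigma M$. By the Chernoff bound, the number is below $\sigma M$ with probability at most $e^{-\sigma M}$. Summing over $z$, (a) fails with probability at most $mMe^{-\sigma M}$.

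For (b), fix $u$ and $X$. We may assume $w=w_u(X)\geq1$. Call $y\in V_u$ \emph{rich} if $|S_y\cap X|\geq w$, and for each rich $y$ fix a set $A_y\subseteq S_y\cap X$ of size $w$. Let $x\in V_v$ be outside the support. By (E1), at least three draws of $x$ select rich vertices, except with probability $2^{-17}$.

A \emph{collision} is a triple $(i,j,z)$ in which $i\neq j$ are draws of $x$, draw $i$ selects a rich $y$ with $z\in A_y$, and draw $j$ selects a vertex $y'$ with $z\in S_{y'}$. No element of $X$ is dense at a parent of $v$, so the expected number of collisions is at most $Q^2w\sigma=2^{-17}w$. By Markov's inequality there are fewer than $w$, except with probability $2^{-17}$.

Outside these two exceptional events, there are at least $3w$ pairs $(i,z)$ such that draw $i$ selects a rich $y$ with $z\in A_y$. At least $2w$ of them extend to no collision. For each of these, $z$ belongs to exactly one of the sets drawn, so they give $2w$ distinct elements of $S_x\cap X$. Hence $|S_x\cap X|<2w$ has probability at most $2^{-16}$. By (E2), except with probability $2^{-3M}$, at least $3M/4-M/4$ vertices have $|S_x\cap X|\geq2w$. There are at most $\Delta m2^M$ choices of $(u,X)$, so (b) fails with probability at most $\Delta m2^{-2M}$.

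For large $m$, the conditional probability that $v$ is not sound is therefore at most $e^{-\sigma M/2}$.

\emph{Step 2: one lift serves all patterns.}
The bound of Step 1 holds whatever the earlier draws were. So the probability that at least $\gamma m/2$ uncrowded vertices are not sound is at most $2^me^{-\sigma\gamma mM/4}$. By (\ref{eq:mu}), at most $e^{\sigma\gamma mM/8}$ patterns have a support of size at most $\mu mM$. The product of these two numbers tends to zero. We can thus fix a lift $G$ in which, for every such pattern, all but at most $\gamma m$ vertices of $B$ are sound.

\emph{Step 3: some $S_x$ is large.}
Take any such pattern. By Fact \ref{fact:grate}, some vertex $v^*$ has at least $\gamma m$ ancestors in the subgraph of $B$ induced by the sound vertices. Put $\ell=\lceil\log M\rceil+1$. At most $\Delta^\ell=(\log m)^{O(1)}$ of these ancestors are at distance less than $\ell$ from $v^*$. So at least $\gamma m/2$ vertices $v_0$ begin a path $v_0,v_1,\dots,v_k=v^*$ of sound vertices with $k\geq\ell$.

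Fix such a path. Let $X$ be the set of vertices of $V_{v_0}$ that are outside the support and are not dense at $v^*$. We claim that $|X|<M/2$. Otherwise $w_{v_0}(X)\geq1$, because $z\in S_z$ for all $z\in X$. No element of $X$ is dense at a parent of any of $v_1,\dots,v_k$, since repeated use of (a) would make it dense at $v^*$. Applying (b) along the path gives
\[
w_{v^*}(X)\geq2^k>M\geq|X|,
\]
which is impossible. This proves the claim.

Since $v_0$ is uncrowded, at least $M/4$ vertices of $V_{v_0}$ are dense at $v^*$. Summing over the choices of $v_0$,
\[
\sum_{x\in V_{v^*}}|S_x|\geq\frac{\gamma m}{2}\cdot\frac M4\cdot\sigma M,
\]
so some $x$ has $|S_x|\geq\sigma\gamma mM/8$. Finally, given $N$, take the largest $m$ with $mM\leq N$. Then $mM\geq N/2$ for large $N$, and $c_1=\min\{\mu/2,\sigma\gamma/16\}$ works.
\end{IEEEproof}

We can now prove the main result.

\begin{theorem}
\label{thm:reg}
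There is an absolute constant $c>0$, and for each $R\in(1,2)$ a constant $C_R$, such that for every large $E$ some network of $\mathcal N(E)$ has the following property. If $1<R<2$, $p\geq C_R/E$, and $R$ is achievable with $J$ regenerating, then
\[
|J|\geq cE.
\]
\end{theorem}
\begin{IEEEproof}
Take $G$ from Lemma \ref{lem:parity} with $N=\lfloor E/(9+7Q)\rfloor$. By (\ref{eq:size}), $\mathcal B(G)\in\mathcal N(E)$. Put $c=c_1/(2(9+7Q))$, so that $cE\leq c_1N$, and put $C_R=2\kappa_R/c$. If $|J|<cE$, Lemmas \ref{lem:reg} and \ref{lem:parity} give $cE\leq\kappa_R/p\leq cE/2$, a contradiction.
\end{IEEEproof}

Together with Proposition \ref{prop:upper}, this determines the worst-case number of regenerating nodes for fixed $1<R<2$. It is $0$ for $p\leq\eta_R/E$, and it is $\Theta(E)$ whenever $p\geq C_R/E$ and $R<2(1-h(p))$.

\section{Lower bounds for arbitrary active nodes}
\label{sec6}
\subsection{Linear passive nodes}
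To apply Lemma \ref{lem:multi}, we need multitrees in which large sets of ancestors survive many deletions. A graph is \emph{$(\rho,\ell)$-depth-robust} if deleting any set of at most $\rho$ vertices leaves a directed path with $\ell$ vertices. Lifting turns such a path into a binary tree.

\begin{lemma}
\label{lem:lift}
Let $B$ be a $(\rho,\ell)$-depth-robust graph with $m$ vertices, no parallel arcs and in-degree at most $\Delta$, where $\Delta\geq2$. Let $Q=64\Delta$ and $M\geq32mQ^{2m}$. There is a multitree $G$ with between $7mM/8$ and $mM$ vertices, in-degree at most $Q$ and at most $m$ vertices on any path, such that deleting any set of at most $\rho M/8$ vertices leaves a vertex with at least $2^\ell-1$ ancestors.
\end{lemma}
\begin{IEEEproof}
Take the random $M$-lift of $B$. By (E1), (E2) and a union bound, the following holds except with probability $\Delta m2^{-2M}<1/2$. For every arc $u\to v$ and every $S\subseteq V_u$ with $|S|\geq M/2$, fewer than $M/4$ vertices of $V_v$ have fewer than two draws in $S$.

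Call $x$ \emph{tangled} if some vertex has two distinct paths to $x$. Explore the draws backwards from $x$, stopping if a draw selects a vertex already seen. This involves fewer than $Q^m$ draws and fewer than $Q^m$ vertices, so $x$ is tangled with probability at most $Q^{2m}/M$. The expected number of tangled vertices is at most $mQ^{2m}\leq M/32$. With probability at least $3/4$ there are at most $M/8$.

Fix a lift with both properties, and let $G$ be induced by its untangled vertices. It is a multitree, and it contains all parents of each of its vertices.

Now delete at most $\rho M/8$ vertices. At most $\rho$ fibres lose more than $M/8$ vertices in this deletion, so $B$ has a path $v_1,\dots,v_\ell$ avoiding them. Each fibre on this path retains at least $3M/4$ vertices. Let $P_1$ be the set of retained vertices of $V_{v_1}$. Let $P_{i+1}$ be the set of retained vertices of $V_{v_{i+1}}$ with at least two draws in $P_i$. Inductively $|P_i|\geq M/2$. In a multitree, the tails of two arcs entering one vertex have disjoint sets of ancestors. Hence each vertex of $P_i$ has at least $2^i-1$ ancestors after the deletion.
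\end{IEEEproof}

\begin{theorem}
\label{thm:gen}
There are absolute constants $c,\gamma_0>0$, and a constant $c_\epsilon>0$ for each $\epsilon\in(0,1)$, such that the following holds for fixed $R\in(1,2)$, fixed $\epsilon$ and all large $E$. For each item below, some network of $\mathcal N(E)$ forces the stated bound on every set $J$ with which $R$ is achievable.
\begin{enumerate}
\item $|J|\geq E/(368\log E)$, if $p\geq368\kappa_R/E$.
\item $|J|\geq cE/\log\log E$, if $p\geq E^{-\gamma_0}$.
\item $|J|\geq c_\epsilon E$, if $p\geq2^{-(\log E)^{1-\epsilon}}$.
\end{enumerate}
The networks have depth $O(\log E)$, with a constant depending on $\epsilon$ in 3).
\end{theorem}
\begin{IEEEproof}
For 1), we use the FFT graph with a path in front of each input. Let $k$ be largest with $46k2^k\leq E$, and put $M=2^k$, so that $kM>E/184$. The vertices of $G$ are the pairs $(i,z)$ with $1\leq i\leq2k$ and $z\in\mathbb F_2^k$. For $i>1$, there is an arc to $(i,z)$ from $(i-1,z)$. For $i>k$, there is a second arc from $(i-1,z')$, where $z'$ differs from $z$ only in coordinate $i-k$. This is a multitree, and $\mathcal B(G)\in\mathcal N(E)$ by (\ref{eq:size}).

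There are $kM^2$ paths from the first $k$ layers to the last layer, and each vertex lies on at most $kM$ of them. If $|J|\leq M/2$, at least half of them avoid $\bar J$. Some vertex then has at least $kM/2>E/368\geq\kappa_R/p$ ancestors in $G-\bar J$, contradicting Lemma \ref{lem:multi}. So $|J|>M/2>E/(368\log E)$.

For 2) and 3), take a family of graphs $B$ from Fact \ref{fact:dr}, with in-degree bound $\Delta$, and put
\[
Q=64\Delta,\quad m=\left\lfloor\frac{\log E}{4\log Q}\right\rfloor,\quad M=\left\lfloor\frac{E}{(9+7Q)m}\right\rfloor.
\]
Since $Q^{2m}\leq\sqrt E$, Lemma \ref{lem:lift} applies for large $E$. The network $\mathcal B(G)$ belongs to $\mathcal N(E)$ and has depth $O(\log E)$. By Lemma \ref{lem:multi},
\[
|J|>\rho M/8\quad\text{whenever}\quad(2^\ell-1)p>\kappa_R.
\]
Fact \ref{fact:dr}(i) gives $\rho=\Omega(m/\log m)$ and $\ell=\Omega(m)$. Then $\rho M=\Omega(E/\log\log E)$, and $2^\ell\geq E^{2\gamma_0}$ for some absolute $\gamma_0>0$. This proves 2). Fact \ref{fact:dr}(ii), used with $\epsilon/2$, gives $\rho=\Omega_\epsilon(m)$ and $\ell=\Omega_\epsilon((\log E)^{1-\epsilon/2})$. This proves 3).
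\end{IEEEproof}

Fix $0<\gamma\leq\gamma_0$ and a sufficiently large constant $A$, and let $p=E^{-\gamma}$. By Theorem \ref{thm:gen} and Proposition \ref{prop:upper}, the worst case among networks of depth at most $A\log E$ is $\Theta(E/\log\log E)$, for both kinds of nodes. In particular, Theorem \ref{thm:reg} cannot be proved with networks of logarithmic depth.

\subsection{Nonlinear and time-varying passive nodes}
In this subsection only, a passive node may send on each edge any Boolean function of the bits it received in the current use, and the function may change from use to use. This allows, for example, time-sharing between routing and coding. At high rates the linear lower bound survives.

\begin{theorem}
\label{thm:nonlin}
For each $\epsilon\in(0,1)$ there is $c'_\epsilon>0$ such that, for every large $E$, some network of $\mathcal N(E)$ has the following property in this wider model. If $p\geq2^{-(\log E)^{1-\epsilon}}$ and a rate $R\geq2-c'_\epsilon$ is achievable with $J$, then $|J|\geq c'_\epsilon E$.
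\end{theorem}
\begin{IEEEproof}
Let $G$ be the multitree used for item 3) of Theorem \ref{thm:gen}. It has $N=\Theta_\epsilon(E)$ vertices and in-degree at most $Q$. For some $\beta=\beta(\epsilon)\in(0,1)$, deleting at most $3\beta N$ vertices always leaves a vertex with at least $1/p$ ancestors. Put $\delta=\beta/(10(Q+1))$. It suffices to derive a contradiction from $R\geq2-\delta$ and $|J|\leq\beta N$.

Consider a butterfly attached to $a,a'$ whose coding node $g$ is passive. Call it \emph{additive} at time $t$ if $g$ sends the sum of its inputs plus a constant, and each passive one of $a,a'$ sends to $g$ its input plus a constant. Let $X,X'$ be the blocks that $g$ receives from $a,a'$. Let $F$ be the block it sends, and $Z$ the noise on its two incoming edges. The sink $T$ sees a degraded version of $(Y_a,F)$, and $X$ is a function of $(Y_a,Z)$. Hence
\[
RL-o(L)\leq I(W;Y_a,Z,F)\leq L+\sum_{t=1}^LH(F_t\mid X_t,Z).
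\]
The sink $T'$ gives the same bound with $X'$ in place of $X$.

The quantity $H(F_t\mid X_t,Z)+H(F_t\mid X'_t,Z)$ is always at most $2$. We claim that it is at most $3/2$ when the butterfly is not additive. If $g$ ignores an input, or a passive relay sends a constant to $g$, one term vanishes. Otherwise $F_t=X_tX'_t$, up to complementing the three bits. Write $q_{ij}=\Pr[X_t=i,X'_t=j]$ and $\varphi=(1+\sqrt5)/2$. Gibbs' inequality with the distribution $(\varphi^{-1},\varphi^{-2})$ gives
\[
\begin{split}
H(F_t\mid X_t)&\leq(q_{11}+2q_{10})\log\varphi,\\
H(F_t\mid X'_t)&\leq(q_{11}+2q_{01})\log\varphi.
\end{split}
\]
The sum is at most $2\log\varphi<3/2$, as claimed. Adding the bounds for $T$ and $T'$ shows that the butterfly is not additive in at most $(4\delta+o(1))L$ uses.

Let $D_t$ be the set of vertices outside $\bar J$ whose cell has a butterfly that is not additive at time $t$. A cell has at most $Q+1$ butterflies, so the average of $|D_t|$ is below $\beta N/2$ for large $L$. Thus $|D_t|\leq\beta N$ for at least half of the times $t$. At each such time, more than $\beta N$ vertices have at least $1/p$ ancestors in $G-\bar J-D_t$, since otherwise deleting these vertices too would contradict the choice of $\beta$. By averaging, there are a vertex $x$ and a set $\mathcal I$ of at least $\beta L/2$ times such that, for $t\in\mathcal I$, the set $U_t$ of ancestors of $x$ in $G-\bar J-D_t$ has at least $1/p$ elements.

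Condition on $W$ and on all noise bits except $\xi_{z,t}$ with $t\in\mathcal I$ and $z\in U_t$. For such $z$, the only path from $z$ to $x$ in $G$ lies in $U_t$, whose cells are passive. So no active node upstream of $o(x)$ is downstream of an unconditioned bit, and all these active nodes send constants. The passive nodes are memoryless, so $Y_{x,t}$ depends only on the unconditioned bits of time $t$. For $t\in\mathcal I$, the butterflies in the cells of $U_t$ are additive. The proof of Lemma \ref{lem:multi}, applied to this one use, shows that $Y_{x,t}$ is a constant plus $\sum_{z\in U_t}\xi_{z,t}$. Therefore
\[
H(Y_x\mid W)\geq\frac{\beta L}{2}\,h\!\left(\frac{1-e^{-2}}{2}\right)\geq\frac{\beta L}{4}.
\]
Since $\delta<\beta/4$, this contradicts (\ref{eq:relay}).
\end{IEEEproof}

\section{Discussion}
\label{sec7}
With linear passive nodes and a rate between one and two, coding over subnetworks can need a linear number of decoders from the point where the network sees a sufficiently large constant number of errors per use. This limits, in the worst case, the approach proposed at the end of \cite{PrR}. The cost comes from the additions that multicast forces on the network, since a single sink or a rate below one needs only $O(pE)$ decoders. The following questions are left open.
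\begin{itemize}
\item For arbitrary active nodes and $p$ a large constant times $1/E$, we have placed the worst case only between $E/\log E$ and $E$. Can active nodes gain more than a constant factor by cancelling noise on other edges?
\item The constants in our linear bounds are very small, and the networks are random. Explicit examples of moderate size would show whether the effect matters in practice.
\item Theorem \ref{thm:nonlin} applies only near rate two. What is the least rate at which time-varying passive nodes can still require a linear number of decoders for arbitrarily small $p$?
\end{itemize}

\appendices
\section{Depth reduction and grates: known results}
\label{app1}
The first result is Valiant's depth-reduction lemma.

\begin{fact}[\cite{Val}]
\label{fact:val}
Let an acyclic directed multigraph have at most $E$ edges, and let all its paths have fewer than $2^k$ edges. For every integer $1\leq r\leq k$, one can remove at most $rE/k$ edges so that all remaining paths have fewer than $2^{k-r}$ edges.
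\end{fact}

Graphs that resist depth reduction go back to Erd\H{o}s, Graham and Szemer\'edi \cite{EGS}. The graphs below have no parallel arcs. We state the results for every large number $m$ of vertices. Adding isolated vertices to the published families gives this form and changes only the constants.

\begin{fact}
\label{fact:dr}
(i) For every large $m$, there is an $(\Omega(m/\log m),\Omega(m))$-depth-robust graph with $m$ vertices and in-degree at most two \cite{ABP,ABH}.

(ii) For every $\epsilon\in(0,1)$ and every large $m$, there is an $(\Omega_\epsilon(m),\Omega_\epsilon(m^{1-\epsilon}))$-depth-robust graph with $m$ vertices and in-degree $O_\epsilon(1)$ \cite{Sch}.
\end{fact}

Schnitger also constructed \emph{grates} of linear size. These are acyclic graphs with $n$ inputs, $n$ outputs, $O(n)$ vertices and bounded in-degree, in which $\Omega(n^2)$ input--output pairs stay connected after any $c_0n$ vertices are deleted, for a constant $c_0>0$. This formulation is recalled in \cite[Sec.~3.1]{BlC}. Averaging over the outputs gives the form that we use.

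\begin{fact}[\cite{Sch}]
\label{fact:grate}
There are constants $\Delta\geq2$ and $\gamma\in(0,1)$ such that, for every large $m$, some acyclic graph with $m$ vertices and in-degree at most $\Delta$ has the following property. After any set of at most $\gamma m$ vertices is deleted, some vertex has at least $\gamma m$ ancestors in the remaining graph.
\end{fact}

\begin{thebibliography}{99}
\bibitem{ACLY}
R. Ahlswede, N. Cai, S.-Y. R. Li and R. W. Yeung, ``Network information flow,'' IEEE Trans. Inform. Theory, vol. 46, no. 4, 2000.

\bibitem{KoM}
R. Koetter and M. M\'edard, ``An algebraic approach to network coding,'' IEEE/ACM Trans. Networking, vol. 11, no. 5, 2003.

\bibitem{SYC}
L. Song, R. W. Yeung and N. Cai, ``A separation theorem for single-source network coding,'' IEEE Trans. Inform. Theory, vol. 52, no. 5, 2006.

\bibitem{XiA}
M. Xiao and T. M. Aulin, ``A physical layer aspect of network coding with statistically independent noisy channels,'' Proc. IEEE ICC, 2006.

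\bibitem{JOK}
S. J. Johnson, L. Ong and C. M. Kellett, ``Joint channel-network coding strategies for networks with low complexity relays,'' arXiv:1110.5396, 2011.

\bibitem{WaJ}
Q. Wang and S. Jaggi, ``End-to-end error-correcting codes on networks with worst-case symbol errors,'' arXiv:1510.03060, 2015.

\bibitem{PrR}
K. Prasad and B. Sundar Rajan, ``On network-error correcting convolutional codes under the BSC edge error model,'' arXiv:1001.1026, 2010.

\bibitem{NFT}
U. Niesen, C. Fragouli and D. Tuninetti, ``On capacity of line networks,'' IEEE Trans. Inform. Theory, vol. 53, no. 11, 2007.

\bibitem{GDHE}
R. Gowaikar, A. F. Dana, B. Hassibi and M. Effros, ``A practical scheme for wireless network operation,'' IEEE Trans. Commun., vol. 55, no. 3, 2007.

\bibitem{KHEA}
S. Kim, T. Ho, M. Effros and A. S. Avestimehr, ``Network error correction with unequal link capacities,'' arXiv:1011.3870, 2010.

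\bibitem{BKR}
A. Beemer, A. B. K{\i}l{\i}\c{c} and A. Ravagnani, ``Network decoding,'' arXiv:2205.14655, 2022.

\bibitem{LSB}
M. Langberg, A. Sprintson and J. Bruck, ``The encoding complexity of network coding,'' IEEE Trans. Inform. Theory, vol. 52, no. 6, 2006.

\bibitem{Sch}
G. Schnitger, ``On depth-reduction and grates,'' Proc. 24th IEEE FOCS, 1983, pp. 323--328.

\bibitem{NaG}
B. Nazer and M. Gastpar, ``Reliable physical layer network coding,'' Proc. IEEE, vol. 99, no. 3, 2011.

\bibitem{PPST}
W. J. Paul, N. Pippenger, E. Szemer\'edi and W. T. Trotter, ``On determinism versus non-determinism and related problems,'' Proc. 24th IEEE FOCS, 1983.

\bibitem{Val}
L. G. Valiant, ``Graph-theoretic arguments in low-level complexity,'' Proc. MFCS, 1977, pp. 162--176.

\bibitem{EGS}
P. Erd\H{o}s, R. L. Graham and E. Szemer\'edi, ``On sparse graphs with dense long paths,'' Comput. Math. Appl., vol. 1, 1975, pp. 365--369.

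\bibitem{ABP}
J. Alwen, J. Blocki and K. Pietrzak, ``Depth-robust graphs and their cumulative memory complexity,'' Proc. EUROCRYPT, Part III, 2017, pp. 3--32.

\bibitem{ABH}
J. Alwen, J. Blocki and B. Harsha, ``Practical graphs for optimal side-channel resistant memory-hard functions,'' Proc. ACM CCS, 2017, pp. 1001--1017.

\bibitem{BlC}
J. Blocki and M. Cinkoske, ``A new connection between node and edge depth robust graphs,'' Proc. ITCS, 2021; arXiv:1910.08920.
\end{thebibliography}
\end{document}
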